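# Multi-Stage K-Adaptability Is NEXP-Complete and the Robust Pandora Box Problem Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K$-adaptability is a standard approximation scheme for adaptive robust optimization. Vayanos, Georghiou, and Yu extended it to multi-stage problems with decision-dependent information discovery and obtained a mixed-binary linear program of size exponential in the number of stages $T$. We study how far this result can be improved. We consider binary decisions, deterministic linear constraints, and polyhedral objective uncertainty, with $T$ part of the input and $K\ge2$ fixed. For linear costs, deciding whether the optimal value meets a threshold is EXP-complete for the fully adaptive problem and NEXP-complete for its $K$-adaptability counterpart. The approximation is therefore harder than the problem it approximates, unless EXP = NEXP. Every exact mixed-binary reformulation needs time exponential in $T$ to construct in the worst case, with no complexity assumption. Under the exponential time hypothesis, the known reformulation has an optimal worst-case number of binary variables, up to a polynomial in $T$, among those of comparable construction time. We also classify piecewise linear convex costs and all versions with an additive tolerance. Finally, the exact threshold question for the robust Pandora box problem is EXP-complete when the number of risk factors is part of the input, so it provably has no polynomial-time algorithm.

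## 1. Introduction

### 1.1. Background & Motivation

In many planning problems, an uncertain quantity becomes known only if the decision-maker chooses to inspect it. Vayanos et al. (2020) study robust optimization (RO) with such *decision-dependent information discovery* (DDID). In their multi-stage approximation, $K$ candidate decisions are prepared at each node of a tree, and one of them is selected once the observations arrive. For objective uncertainty, they reformulate the search for the best tree as a mixed-binary linear program (MBLP) with about $K^T$ blocks of binary variables. They test the method on a robust version of the Pandora box problem.

Three questions arise. Can the MBLP be made substantially smaller? Does restricting the tree to $K$ branches lower the complexity of the problem? And is the difficulty still present when, as in the Pandora box problem, one only decides what to inspect and what to keep?

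### 1.2. Literature Review

*Complexity of K-Adaptability.* Bertsimas and Caramanis (2010) and Hanasusanto et al. (2015) prove NP-hardness results for two stages. Buchheim and Kurtz (2017) show that, for a tractable nominal problem, a small $K$ can be NP-hard while a large $K$ is tractable. This is the closest precedent we know for limited adaptability being the harder option. Poss et al. (2026) classify static, two-stage, and $K$-adaptable problems. In several bounded settings, they reduce $K$-adaptability to the fully adaptive two-stage problem. We show that no analogous reduction exists for many stages unless EXP = NEXP.

*Complexity of DDID and Multi-Stage RO.* With two stages and linear objective uncertainty, Kurtz (2024) shows that one more policy than there are uncertain parameters suffices. Chen et al. (2026) prove that two-stage DDID with budgeted cost uncertainty is NP-complete. The strongest published lower bounds we know for multi-stage robust combinatorial problems are PSPACE-hardness results with discrete uncertainty (Goerigk et al. 2022, Grüne et al. 2026).

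*The Pandora Box Problem.* Weitzman (1979) solves the problem with independent random prizes by an index rule. Variants with order constraints (Boodaghians et al. 2020) or optional inspection (Fu et al. 2023) are NP-hard. We are not aware of an earlier classification of the robust version of Vayanos et al. (2020).

*Computation with Real Numbers.* We use the stack encoding of Siegelmann and Sontag (1995). Balaji et al. (2019) use exponentially many iterations of piecewise affine maps to prove EXP-hardness for Markov decision processes. Checking a long computation by repeated subdivision goes back to Savitch (1970) and, over the reals, to Fischer and Rabin (1974). Our Pandora construction uses polynomial secret sharing (Shamir 1979, Blakley and Meadows 1984).

### 1.3. Proposed Approach and Contributions

With linear costs, nature's problem is a linear program, so nature cannot be assigned the discrete moves that these reductions usually need. We encode a computation by convex constraints and let the dual of nature's problem carry it out. Our contributions are as follows.

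*(a)* For binary decisions, polyhedral objective uncertainty, $T$ part of the input, and each fixed $K\ge2$, we prove completeness for every class in this table.

| Cost | Threshold question | Fully adaptive | $K$-adaptable |
|---|---|---|---|
| linear | exact | EXP | NEXP |
| piecewise linear convex | exact | coNEXP | $\Sigma_2^{\rm EXP}$ |
| linear | additive tolerance | PSPACE | PSPACE |
| piecewise linear convex | additive tolerance | PSPACE | NEXP |

*(b)* We bound from below the time needed to construct any exact MBLP reformulation, unconditionally. Under the exponential time hypothesis, we also bound its number of binary variables.

*(c)* We prove that the exact robust Pandora box problem, with the factor model of Vayanos et al. (2020) and an unrestricted number of factors, is EXP-complete.

These are worst-case results for growing horizons. They do not concern fixed $T$, for which the known MBLP has polynomial size.

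### 1.4. Organization of the Paper and Notation

Section 2 gives the model. Sections 3, 4, and 5 treat the exact problems, the Pandora box problem, and additive tolerances. All proofs are in the E-Companion.

*Notation.* We write $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for a unit vector, $\circ$ for the entrywise product, $x_+$ for the entrywise positive part, and $\mathbb I(\cdot)$ for an indicator. Data are rational and encoded in binary. Hardness refers to polynomial-time many-one reductions.

A language is in $\Sigma_2^{\rm EXP}$ if membership of a word $\omega$ has the form "$\exists z\,\forall u$: a verifier accepts $(\omega,z,u)$," where the lengths of $z,u$ and the running time are $2^{{\rm poly}(|\omega|)}$. Omitting $u$, $z$, or both gives NEXP, coNEXP, or EXP, respectively. The exponential time hypothesis (ETH) implies that 3SAT with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$ (Impagliazzo et al. 2001).

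## 2. Multi-Stage RO with DDID

### 2.1. Problem Formulation

The uncertainty set $\Xi\subseteq\mathbb R^{N_\xi}$ is a nonempty polytope given by inequalities. The decision at stage $t\in\{1,\dots,T\}$ is a pair of binary vectors $(w^t,y^t)$, where $w^t_i=1$ means that $\xi_i$ is known to all later stages. A *plan* is a sequence of $T$ decisions satisfying given deterministic linear constraints. These include $w^t\ge w^{t-1}$, with $w^0=0$. The cost of a plan is $\max_{i\in\mathcal I}f_i$, where
$$f_i=\sum_{t=1}^T\xi^\top\big(D^{t,i}w^t+Q^{t,i}y^t\big).$$
The cost is *linear* if $|\mathcal I|=1$. Affine terms are obtained by fixing a parameter or a decision to 1.

A *policy tree* $\mathcal T$ has all leaves at depth $T$. Each node at depth $t\ge1$ carries a stage-$t$ decision, and every root-to-leaf path is a plan. Write $w_v$ for the observation vector at node $v$, with $w_v=0$ at the root.

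The decision-maker walks down the tree. When she moves from $v$ to a child $v'$, nature selects a scenario
$$\xi^{v'}\in\Xi(w_v,\xi^v):=\{\xi\in\Xi:\ w_v\circ\xi=w_v\circ\xi^v\}.\tag{1}$$
At a leaf $\ell$, she pays the cost of its plan in scenario $\xi^\ell$. Let ${\rm val}(\mathcal T)$ be the value of this game.

- The **fully adaptive problem** $(\mathcal{MP})$ is the game on the *complete tree*, which consists of all prefixes of plans.
- The **$K$-adaptability counterpart** $(\mathcal{MP}_K)$ minimizes ${\rm val}(\mathcal T)$ over trees with at most $K$ children per node.

Both values are $+\infty$ if no plan exists. For linear costs, these are the objective-uncertainty models in Section 6 of Vayanos et al. (2020). Allowing $|\mathcal I|\ge2$ combines them with the costs of their Section 5. The *exact threshold question* asks whether the optimal value is at most a given $\beta$.

### 2.2. Evaluating a Policy Tree

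A *selection* assigns a piece $i(\ell)\in\mathcal I$ to each leaf. The following is essentially the lifting argument of Vayanos et al. (2020).

**Observation 1.** *The value of $\mathcal T$ is the maximum, over all selections, of the linear program*
$$\max\{\tau:\ \tau\le f_{i(\ell)}(\ell,\xi^\ell)\text{ for all leaves }\ell,\ \ (\xi^v)_v\text{ satisfies (1)}\}.\tag{2}$$

Suppose now that $\Xi=[-1,1]^{N_\xi}$ and that each $\xi_i$ is first observed at a prescribed stage $t_i<T$. Fix a selection and write the selected cost at leaf $\ell$ as $g_\ell^\top\xi$. Call a probability distribution $\alpha$ on the leaves *balanced* if
$$\sum_{\ell\text{ below }v}\alpha_\ell\,g_{\ell,i}=0\qquad\text{for every }i\text{ and every node }v\text{ at depth }t_i.$$

**Lemma 1.** *In this setting ${\rm val}(\mathcal T)\ge0$. Equality holds if and only if every selection admits a balanced distribution.*

## 3. Exact Complexity of Multi-Stage K-Adaptability

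### 3.1. Computations as Chains in Polytopes

A *machine* has a finite control and a fixed number of binary stacks, the first of which initially holds the input. At each step it reads the top symbol of each stack, or learns that the stack is empty, and receives an external *letter* $a=(z,u)\in\{0,1\}^2$. It then changes state and pushes onto, pops, or leaves each stack. The accepting state is absorbing. Such machines simulate multitape Turing machines with constant-factor slowdown.

**Lemma 2.** *For every machine there are constants $m,J$ with the following property. From an input $\omega$, one can compute in polynomial time points $(l_{a,k},r_{a,k})\in\mathbb Q^m\times\mathbb Q^m$, for $a\in\{0,1\}^2$ and $k=1,\dots,J$. Let $\mathcal R_a$ be the convex hull of the points with letter $a$. For all $H\ge2$ and letters $a_0,\dots,a_{H-1}$, the following are equivalent:*

*(i) there is a* chain *$X_0=\mathbf e_1,X_1,\dots,X_H=\mathbf e_2$ with $(X_j,X_{j+1})\in\mathcal R_{a_j}$ for all $j$;*

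*(ii) the machine accepts $\omega$ within $H-2$ steps when given $a_1,\dots,a_{H-2}$.*

*If the machine ignores $z$ or $u$, the points do not depend on that bit.*

### 3.2. From Chains to Robust Problems

Fix $K\ge2$ and let $H=K^n$ with $n\ge1$. By repeating points, assume $J=K^c$ with $c\ge1$. We build an instance with $T=n+1+2c$ stages.

*Decisions.* Stage 1 offers no choice. Stage $t+1$, for $t=1,\dots,n$, chooses a digit $\delta_t\in\{0,\dots,K-1\}$. These digits, most significant first, spell a step number $j\in\{0,\dots,H-1\}$. Stage $n+1$ also chooses a bit $z$. The last $2c$ stages spell two indices $k_0,k_1\in\{1,\dots,J\}$, one base-$K$ digit at a time.

*Parameters.* For $t=1,\dots,n$ and $b=1,\dots,K-1$, a scalar $\pi^{t,b}$ and an $m$-vector $\lambda^{t,b}$ are observed at stage $t$. Two more $m$-vectors $\lambda[0]$ and $\lambda[H]$ are observed at stage 1. All entries range independently over $[-1,1]$. For $0<j<H$, put $\lambda[j]:=\lambda^{t,b}$, where $t$ is the position of the last nonzero digit of $j$ and $b$ is that digit.

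*Cost.* For $u\in\{0,1\}$, let $(l,r)$ be the point with letter $(z,u)$ and index $k_u$, and set
$$f_u=\sum_{t,b}\pi^{t,b}\big(\mathbb I(\delta_t=b)-\mathbb I(\delta_t=0)\big)+\lambda[j]^\top\big(l-\mathbb I(j=0)\mathbf e_1\big)-\lambda[j+1]^\top\big(r-\mathbb I(j=H-1)\mathbf e_2\big).\tag{3}$$
The cost is $\max\{f_0,f_1\}$. If the machine ignores $u$, we use the linear cost $f_0$. If it ignores $z$, we fix $z=0$.

The parameters $\pi$ force the decision-maker to spend all $K$ branches on distinct digits. She must therefore commit to one bit $z_j$ for each of the $K^n$ steps. The parameters $\lambda$ force consecutive steps to fit together.

**Proposition 1.** *The instance is computable in time polynomial in $n$ and $|\omega|$. It has $O(T)$ parameters and $O(T)$ decision variables per stage. Its $K$-adaptable value is nonnegative, and is zero if and only if*
$$\exists z\in\{0,1\}^H\ \ \forall u\in\{0,1\}^H:\ \text{the letters }(z_j,u_j)\text{ admit a chain}.$$
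*If the machine ignores $z$, the same holds for the fully adaptive value.*

### 3.3. Classification and Limits on MBLP Reformulations

**Theorem 1.** *Fix $K\ge2$ and consider the exact threshold question.*

*(i) For linear costs, it is EXP-complete for $(\mathcal{MP})$ and NEXP-complete for $(\mathcal{MP}_K)$.*

*(ii) For piecewise linear convex costs, it is coNEXP-complete for $(\mathcal{MP})$ and $\Sigma_2^{\rm EXP}$-complete for $(\mathcal{MP}_K)$, already with two pieces.*

*Hardness holds when $\Xi$ is a cube, observation times are prescribed, the optimal value is nonnegative, and $\beta=0$.*

An *exact reformulation* is an algorithm that maps an instance of $(\mathcal{MP}_K)$ and a threshold $\beta$ to an MBLP that is feasible if and only if the optimal value is at most $\beta$. Its variables need not describe a policy.

**Corollary 1.** *Fix $K\ge2$ and let $S$ denote the input size.*

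*(i) There is $c_0>0$ such that no exact reformulation for linear costs runs in time $K^{c_0T}{\rm poly}(S)$.*

*(ii) Assume ETH. There are a constant $C$ and a family of linear-cost instances on which the MBLP of Vayanos et al. (2020) has $O(TK^T)$ binary variables, while no exact reformulation running in time ${\rm poly}(K^T,S)$ has only $O(K^T/T^C)$.*

*(iii) Unless ${\rm NEXP}=\Sigma_2^{\rm EXP}$, no exact reformulation for two-piece costs runs in time $2^{{\rm poly}(S)}$.*

Vayanos et al. (2020) give exponential-size MBLPs for many stages and, separately, for piecewise linear costs. By part (iii), a construction of that order cannot cover both features at once, barring the stated collapse.

## 4. The Robust Pandora Box Problem

We recall the model from Section 7.4 of Vayanos et al. (2020). Box $i\in\{1,\dots,N\}$ costs $c_i$ to open and contains the prize
$$\xi_i=(1+\Phi_i^\top\zeta/2)\,\xi_i^0,\qquad\zeta\in[-1,1]^L.$$
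The agent opens at most $T-1$ boxes, one at a time, and keeps one opened box. She maximizes the worst case of the prize kept minus the total opening cost. We may assume $T\le N+1$, and $T=N+1$ means that there is no deadline.

**Theorem 2.** *With $N$ and $L$ part of the input, deciding whether the optimal value is at least a given $\beta$ is EXP-complete. This holds even if $T=N+1$, all costs and prizes are positive, and all factor loadings lie in $[-1,1]$. In particular, the problem is not in P.*

This model has no side constraints with which to impose an order of play, and it offers only polynomially many final payoffs. The proof deals with both obstacles through information alone. Each move of the game in Section 3.2 is represented by opening one of two large groups of boxes. A group reveals nothing until so much has been spent on it that switching is unprofitable. Nature's next move stays hidden until the agent has made all her earlier moves.

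## 5. The Case of an Additive Tolerance

In the *gap question*, we are also given a rational $\epsilon>0$ in binary. We must distinguish an optimal value at most $\beta$ from one above $\beta+\epsilon$. Either answer is allowed in between.

**Theorem 3.** *Fix $K\ge2$.*

*(i) For $(\mathcal{MP})$, the gap question is PSPACE-complete, for both linear and piecewise linear convex costs.*

*(ii) For $(\mathcal{MP}_K)$ with linear costs, it is PSPACE-complete.*

*(iii) For $(\mathcal{MP}_K)$ with piecewise linear convex costs, it is NEXP-complete. With two pieces and one nonconstant parameter, it is already NEXP-hard to distinguish value $1/2$ from value at least $1$.*

Thus the hardness in Theorem 1(i) beyond PSPACE rests on very small differences in value, unless the classes collapse. With two pieces, the difference in complexity between $K$-adaptability and full adaptability persists at a constant tolerance.

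# E-Companion

## EC.1. Proofs of Statements in Section 2

**Proof of Observation 1.** Given the scenario at a node, nature's choices in the subtrees of different children are independent. Their maxima therefore commute with the minimum over children. By induction,
$${\rm val}(\mathcal T)=\max_{(\xi^v)\text{ satisfying (1)}}\ \min_\ell\ \max_i f_i(\ell,\xi^\ell).$$
Finally, $\min_\ell\max_i$ equals the maximum over selections of $\min_\ell$. ∎

**Proof of Lemma 1.** In (2), nature in effect chooses one number in $[-1,1]$ for each coordinate $i$ and each node at depth $t_i$. By the minimax theorem, (2) equals
$$\min_\alpha\ \sum_i\ \sum_{v\text{ at depth }t_i}\Big|\sum_{\ell\text{ below }v}\alpha_\ell g_{\ell,i}\Big|,$$
where $\alpha$ ranges over distributions on the leaves. The minimum is attained, and Observation 1 gives the claim. ∎

## EC.2. Proofs of Statements in Section 3

**Proof of Lemma 2.**

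*Step 1: a circuit for one machine step.* Encode the control state by indicators. Encode a stack $b_1b_2\cdots b_k$, top first, by $\varsigma=\sum_i(2b_i+1)4^{-i}$. The empty stack gives $0$, top symbol 0 gives $\varsigma\in[\frac14,\frac12)$, and top symbol 1 gives $\varsigma\in[\frac34,1)$.

We use gates that output the positive part of an affine function. With ${\rm sat}(x)=x_+-(x-1)_+$, the numbers ${\rm sat}(4\varsigma)$ and ${\rm sat}(4\varsigma-2)$ indicate a nonempty stack and top symbol 1. Negation is $1-x$ and conjunction is $(x+x'-1)_+$. Gates can therefore compute the next state and the indicator $\chi_o$ of each stack operation $o$.

The operations map $\varsigma$ to $\varsigma$, to $(\varsigma+2b+1)/4$, or to $4\varsigma-2b-1$, for $b\in\{0,1\}$. Each result is at most 3, so the new stack is $\sum_o\big(o(\varsigma)-3(1-\chi_o)\big)_+$.

Collect the gate values of one step, including the new configuration, in a vector in $\mathbb R^d$. Consecutive vectors satisfy
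$$x'=(Ax+Bx'+b_a)_+,\tag{EC.1}$$
where $B$ is strictly lower triangular. Hence $x$ and $a$ determine $x'$. The data $d,A,B,b_a$ depend only on the machine, and we leave ignored bits out of $b_a$. The initial vector $x^0$ stores the initial configuration and has $O(|\omega|)$ bits.

Gate values are bounded by a constant on all runs. Rescale gate $i$ by $\varepsilon^i$ for a small rational $\varepsilon>0$. This preserves the form (EC.1) and multiplies $B_{ik}$ by $\varepsilon^{i-k}$. We may thus assume that all runs stay in $[0,1]^d$ and that $\|B^\top\|_\infty\le\frac18$. Choose a rational $\gamma>0$ with $\gamma\|A^\top\|_\infty\le\frac18$.

*Step 2: a convex description.* We attach dual multipliers that enforce (EC.1) through complementary slackness. A *state* is a triple $X=(x,p,s)$ with $x\in[0,1]^d$, $p\in[0,2]^d$, and $|s|\le2\sum_{i,k}|A_{ik}|$. Let $\mathcal R_a^\circ$ be the polytope of pairs of states $(X,X')$ satisfying
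$$g:=x'-Ax-Bx'-b_a\ge0,\qquad q:=\mathbf e+B^\top p+\gamma A^\top p'-p\ge0,$$
$$s=\mathbf e^\top x'-b_a^\top p+\gamma s'.$$
Put $\Gamma(X)=s-p^\top Ax$. Expanding $p^\top g+q^\top x'$ shows that the last equation is equivalent to
$$\Gamma(X)=p^\top g+q^\top x'+\gamma\,\Gamma(X').\tag{EC.2}$$
The norm bounds give $p+q\in[\frac12,\frac32]^d$.

Let $\mathcal S$ be the polytope of states with $x=x^0$ and $s=p^\top Ax^0$. Let $\mathcal E$ be the polytope of states with $p=0$, $s=0$, and the accepting indicator at its rescaled value for "true." Then $\Gamma$ vanishes on both.

Consider a sequence of states from $\mathcal S$ to $\mathcal E$ whose consecutive pairs lie in the polytopes $\mathcal R_a^\circ$ of given letters. Iterating (EC.2) expresses 0 as a positively weighted sum of nonnegative terms. So $p^\top g=q^\top x'=0$ at every step. Since $p+q>0$, each coordinate has $g_i=0$ or $x_i'=0$. Together with $g,x'\ge0$, this is (EC.1). The sequence therefore follows the true run, and that run accepts.

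Conversely, take an accepting run and put $p=0$ in its last state. Go backward through the steps. Within a step, for $i=d,\dots,1$, set
$$p_i=(\mathbf e+B^\top p+\gamma A^\top p')_i\ \text{ if }x_i'>0,\qquad p_i=0\ \text{ otherwise}.$$
This is well defined because $B$ is strictly lower triangular, and it keeps $p$ in $[0,2]^d$. It also gives $q\ge0$ and $p^\top g=q^\top x'=0$. Setting $s=p^\top Ax$ in each state satisfies (EC.2) and both boundary conditions.

*Step 3: fixed endpoints.* Let $m=2d+3$ and embed each state as $(0,0,X)$. Define
$$\mathcal R_a={\rm conv}\big((\{\mathbf e_1\}\times\mathcal S)\ \cup\ \mathcal R_a^\circ\ \cup\ (\mathcal E\times\{\mathbf e_2\})\big).$$
For $(Y,Y')\in\mathcal R_a$, the weights of the first and third sets are $Y_1$ and $Y_2'$, and $Y_2=Y_1'=0$. Every intermediate point of a chain thus has its first two coordinates equal to zero. So the first pair of a chain lies in the first set, the last pair in the third, and all others in the second. Step 2 now gives the equivalence.

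The polytopes $\mathcal R_a^\circ$ and $\mathcal E$ do not depend on $\omega$. The polytope $\mathcal S$ is the convex hull of the $2^d$ points $(x^0,p,p^\top Ax^0)$ with $p\in\{0,2\}^d$. This yields a constant number of points, computable in polynomial time. ∎

**Proof of Proposition 1.**

*Encoding.* Represent each digit and the bit $z$ by indicator variables. The block $\lambda[j]$ is $\lambda^{t,b}$ exactly when $\delta_t=b$ and all later digits of $j$ are 0. The block $\lambda[j+1]$ is $\lambda^{t,b}$ exactly when $\delta_t=b-1$ and all later digits of $j$ are $K-1$. Hence the coefficients in (3) are linear combinations of $O(n)$ products of indicators. We add these products as last-stage binary variables, defined by the usual linear inequalities. They are determined by the other decisions and create no branching. Nonnegativity of the value follows from Lemma 1.

*Canonical trees.* For $z\in\{0,1\}^H$, let $\mathcal T_z$ have one node at depth 1 and branch on all $K$ digits thereafter. Its node number $j$ at depth $n+1$ carries the bit $z_j$. Fix a selection and a distribution $\alpha$.

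The balance conditions for $\pi$ say that the children of each node at depth $1,\dots,n$ have equal mass. Equivalently, each node $j$ has mass $1/H$. Let $(\bar l_j,\bar r_j)$ be the conditional mean of the selected point $(l,r)$ below node $j$.

Consider the condition for $\lambda^{t,b}$ at the node with digits $\delta_1,\dots,\delta_{t-1}$. It involves only the step $j$ with digits $(\delta_1,\dots,\delta_{t-1},b,0,\dots,0)$ and the step $j-1$, and it reads $\bar l_j=\bar r_{j-1}$. Every $j\in\{1,\dots,H-1\}$ arises once. The conditions for $\lambda[0]$ and $\lambda[H]$ read $\bar l_0=\mathbf e_1$ and $\bar r_{H-1}=\mathbf e_2$. So a balanced distribution exists exactly when there is a chain whose $j$th pair lies in the convex hull of the points selected below $j$.

Selecting piece $u_j$ at all leaves below $j$ makes this hull $\mathcal R_{(z_j,u_j)}$. Under any selection, the hull contains $\mathcal R_{(z_j,0)}$ or $\mathcal R_{(z_j,1)}$. Otherwise, some point $k_0$ of the former and some point $k_1$ of the latter would never be selected, which is impossible at the leaf $(k_0,k_1)$. By Lemma 1, ${\rm val}(\mathcal T_z)=0$ if and only if a chain exists for every $u$. The linear case is the same argument with a single selection.

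*Arbitrary trees.* Let $\mathcal T$ have at most $K$ children per node and value 0. Nothing is observed before stage 1, so we may keep only its best node at depth 1. Take a balanced distribution for any selection.

At a node of positive mass and depth $t\in\{1,\dots,n\}$, the conditions for $\pi$ give each value of $\delta_t$ a fraction $1/K$ of the mass. The node therefore has exactly one child for each digit, and each child has positive mass. By induction, $\mathcal T$ agrees with some $\mathcal T_z$ down to depth $n+1$. Below that depth, $\mathcal T_z$ offers every continuation, so $0\le{\rm val}(\mathcal T_z)\le{\rm val}(\mathcal T)=0$.

Finally, when $z$ is fixed to 0, the tree $\mathcal T_0$ is the complete tree. ∎

**Proof of Theorem 1.** The complete tree and all $K$-ary trees have exponential size, so (2) is solvable in exponential time. For $(\mathcal{MP}_K)$, quantify existentially over the tree. For piecewise linear costs, then quantify universally over the selection. This proves the four memberships.

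For hardness, take a language in $\Sigma_2^{\rm EXP}$. Build a machine that copies the required numbers of bits $z$ and $u$ to its stacks, at steps depending only on $|\omega|$, and then runs the verifier. Choose $n={\rm poly}(|\omega|)$ so that it always finishes within $K^n-2$ steps. By Lemma 2 and Proposition 1, $\omega$ is in the language if and only if the $K$-adaptable value is at most 0.

For NEXP, the machine ignores $u$ and the cost is linear. For coNEXP, it ignores $z$, and the statement about the fully adaptive value applies. For EXP, it ignores both. ∎

**Proof of Corollary 1.** *(i)* By the nondeterministic time hierarchy theorem (Seiferas et al. 1978), some language lies in ${\rm NTIME}(4^k)\setminus{\rm NTIME}(2^k)$, where $k$ is the input length. Use the bits $z$ as its nondeterministic choices. Proposition 1 gives linear-cost instances with $K^T=O(4^k)$ and $S={\rm poly}(k)$.

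Feasibility of an MBLP of size $s$ is in ${\rm NTIME}(s^{C_1})$ for an absolute constant $C_1$. A reformulation as stated would place the language in ${\rm NTIME}(4^{c_0C_1k}{\rm poly}(k))$. This is a contradiction if $c_0<1/(2C_1)$.

*(ii)* Satisfiability is decidable in quasilinear time on a nondeterministic multitape machine (Schnorr 1978). A 3SAT formula with $\mu$ clauses thus yields an instance with $S={\rm poly}(\mu)$, $K^T=\Theta(\mu\log^{C_2}\mu)$, and $T=\Theta(\log\mu)$, for a constant $C_2$. The binary variables of the known MBLP are the decisions at the tree nodes, so there are $O(TK^T)$.

Put $C=C_2+1$. A reformulation as stated would take time ${\rm poly}(\mu)$ and have $O(\mu/\log\mu)$ binary variables. Enumerating their values and solving the remaining linear programs would decide 3SAT in time $2^{o(\mu)}$.

*(iii)* Such a reformulation would place a $\Sigma_2^{\rm EXP}$-complete problem in NEXP. ∎

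## EC.3. Proofs of Statements in Section 4

**Proof of Theorem 2.** Treat $\zeta$ as additional parameters that are never observed. After a sign change, the problem is a linear-cost instance of $(\mathcal{MP})$, so it is in EXP. The last claim will follow from ${\rm P}\ne{\rm EXP}$. It remains to prove hardness.

*Step 1: a linear game.* Start from the EXP-hard instances of Theorem 1 with $K=2$. Let $x_t$ collect the parameters observed at stage $t$, padded to a common dimension. Write $\pi^t,\lambda^t$ for $\pi^{t,1},\lambda^{t,1}$.

The cost (3) can be computed with registers $(\lambda^-,\lambda^+,s,s^-,s^+)$, initialized to $(\lambda[0],\lambda[H],0,\mathbf e_1^\top\lambda[0],\mathbf e_2^\top\lambda[H])$. At step $t$, they become
$$(\lambda^-,\lambda^t,s-\pi^t,s^-,0)\ \text{ if }\delta_t=0,\qquad(\lambda^t,\lambda^+,s+\pi^t,0,s^+)\ \text{ if }\delta_t=1.$$
The final cost for point $k$ is $s+l_k^\top\lambda^--r_k^\top\lambda^+-s^-+s^+$. Absorbing the initialization into step 1 gives a recursion
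$$\hat h_0=0,\qquad\hat h_t=U_{t,\delta_t}\hat h_{t-1}+V_{t,\delta_t}x_t,$$
with integer matrices and $\|U_{t,a}\|_\infty\le1$. After positive scaling, the negative of the cost is $g_k^\top\hat h_n$, where $g_k$ has even integer entries. There are two cases.

- **Yes (value zero).** The agent can choose each $\delta_t$ from $x_1,\dots,x_t$, and then $k$, so that $g_k^\top\hat h_n\ge0$. By homogeneity, this holds for inputs with $\|x_t\|_\infty\le n$.
- **No (positive value).** By Observation 1, there are vectors $x_t^*(\delta_1,\dots,\delta_{t-1})$ for which $g_k^\top\hat h_n<0$ for all digits and all $k$.

*Step 2: the linear forms.* There are *levels* $t=0,\dots,n$. Each has two *groups* $(t,a)$, $a\in\{0,1\}$. The *core* risk factors of level $t$ are a vector $h_t$, vectors $u_{t,1},\dots,u_{t,n}$, and scalars $\theta_t,\kappa_{t,0},\kappa_{t,1}$. Define
$$x_t=\sum_{s<t}u_{s,t},\qquad\rho_{0,a}=h_0,\qquad\rho_{t,a}=h_t-U_{t,a}h_{t-1}-V_{t,a}x_t\quad(t\ge1).$$
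The *secret* of group $(t,a)$ is
$$\sigma_{t,a}=(\rho_{t,a},u_{t,1},\dots,u_{t,n},\kappa_{t,a},\theta_t)\in\mathbb R^\mu.$$
Solving successively for $h_0,\dots,h_n$ shows:

**(A)** For one group per level, any prescribed secrets are realized by some core vector. Integer secrets are realized by an integer core vector.

Put $G=(n+1)\mu$ and $Q=(n+1)(G+\mu)=(n+2)G$. Give each group $G$ further risk factors of its own, called *masks*. Let $P_{t,a}$ be the polynomial of degree less than $G+\mu$ whose $G$ lowest coefficients are the masks and whose $\mu$ highest are $\sigma_{t,a}$, with $\theta_t$ on top. The group has $G+\mu$ *clue boxes*, with linear forms $P_{t,a}(1),\dots,P_{t,a}(G+\mu)$. Interpolation shows:

**(B)** All clues of a group together determine its secret. For any secret, any $G$ or fewer clues can be given arbitrary values by choosing the masks.

Let $M\ge(n+1)\max_k\|g_k\|_1$ be an even integer. For each $k$, group $(t,a)$, coordinate $i$, and pair of signs, there is a *final box* with form
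$$F=g_k^\top h_n\pm M(\rho_{t,a})_i\pm\Big(\sum_{s=0}^n\theta_s+2\kappa_{t,a}\Big).$$

*Step 3: prizes and costs.* Let $\zeta\in[-1,1]^L$ collect the core factors and masks. All forms have integer coefficients. Let $B\ge1$ be an integer bound on their $\ell_1$-norms, and put $\Delta=B^L$ and $\eta=1/(4Q\Delta)$.

A clue box with form $\varphi$ has prize $2B+\varphi(\zeta)$ and cost $\eta$. A final box has prize $10B+F(\zeta)$ and cost $3B$. The factor loadings are $\varphi/B$ and $F/(5B)$, which lie in $[-1,1]$. Set $T=N+1$ and $\beta=7B-Q\eta$. The construction takes polynomial time.

*Step 4: Yes instances.* The agent opens all of group $(0,0)$ and learns $x_1$. For $t=1,\dots,n$, she chooses $\delta_t$ by her strategy and opens all of group $(t,\delta_t)$. If $t<n$, this reveals $x_{t+1}$. She opens $Q$ clues in total.

Put $\delta_0=0$ and $r=\max_t\|\rho_{t,\delta_t}\|_\infty$. Then $\|h_n-\hat h_n\|_\infty\le(n+1)r$. She takes $k$ with $g_k^\top\hat h_n\ge0$, a group $(t,\delta_t)$ and coordinate attaining $r$, and the two favorable signs. All this is known to her, and it gives $F\ge-Mr+Mr=0$. Opening and keeping that final box earns at least $\beta$.

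*Step 5: nature's answers in No instances.* For now, ignore the bounds on $\zeta$. Call a group *active* once more than $G$ of its clues have been opened. Nature assigns the value 0 to the first $G$ clue forms opened in each group. Upon activation, it commits to the group's secret. This determines the polynomial and all further answers in that group.

As long as the active groups lie on distinct levels, nature commits as follows when $(t,a)$ becomes active. It records $\delta_t=a$ and sets $\rho_{t,a}=0$ and $\kappa_{t,a}=\theta_t=0$. It sets $u_{t,t'}=x_{t'}^*(\delta_1,\dots,\delta_{t'-1})$ if $t<t'$ and $t$ is the last of the levels $0,\dots,t'-1$ to obtain an active group. Otherwise it sets $u_{t,t'}=0$.

If a second group on some level becomes active, nature fixes a core vector consistent with its earlier commitments and takes this and all later secrets from it. By (A) and (B), the answers are always consistent with some $\zeta$.

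*Claim.* Suppose the first final box, with form $F$, is opened after $q\le Q$ clues. Then either $F$ is outside the span of the opened clue forms, or $q=Q$ and the answers force $F<0$.

Since $Q<(n+2)(G+1)$, at most $n+1$ groups are active. To show that $F$ is outside the span, it suffices to find a direction on which $F$ is nonzero and all opened clues of active groups vanish. The inactive groups are then handled by (B), because $F$ does not involve masks.

Suppose some level $s$ has no active group. Take $\theta_s=1$, with all other core factors and all masks of active groups equal to zero. Then $F=\pm1$.

Otherwise, each level has exactly one active group. Suppose clue $i$ of one of them is unopened. Give that group the polynomial $\prod_{i'\ne i}(X-i')$, where $i'$ ranges over $1,\dots,G+\mu$. Give the other active groups the zero polynomial. By (A), an integer core vector realizes these secrets. It has $\sum_s\theta_s=1$, so $F$ is odd and hence nonzero.

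In the remaining case, all active groups are fully opened and $q=Q$. If the group $(t,a)$ named in $F$ is inactive, the direction $\kappa_{t,a}=1$ gives $F=\pm2$. If it is active, the commitments give $x_s=x_s^*(\delta_1,\dots,\delta_{s-1})$ for all $s$, $h_n=\hat h_n$, and $F=g_k^\top\hat h_n<0$. This proves the claim.

*Step 6: the payoff in No instances.* There are finitely many sequences of clue openings. Fix a consistent $\zeta$ for each. Scale all these vectors and all answers by one positive factor so that $\|\zeta\|_\infty\le\eta/(2B)$. Then $|F(\zeta)|\le\eta/2$ for every final form.

An agent who keeps a clue box earns at most $3B<\beta$. One who opens two or more final boxes earns at most $11B-6B<\beta$. Suppose she opens one final box, after $q$ clues, and keeps it. She earns at most $7B+F-q\eta$. When that box is opened, nature fixes the risk factors for the rest of the game.

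If $q>Q$, or if $q=Q$ and $F<0$ is forced, the stored $\zeta$ gives a payoff below $\beta$.

Otherwise, by the claim, $F$ is independent of a basis of the opened clue forms. Apply Cramer's rule to a nonsingular square submatrix of these rows together with $F$. Its determinant is a nonzero integer, and its minors are at most $\Delta$ in absolute value. We obtain a direction $d$ that annihilates the opened clues, with $\|d\|_\infty\le\frac12$ and $F(d)=-1/(2\Delta)=-2Q\eta$. The scenario $\zeta+d$ lies in the cube, agrees with all answers, and has
$$F\le\eta/2-2Q\eta<-Q\eta.$$
Every one of the finitely many plays thus earns less than $\beta$, so the optimal value is below $\beta$. ∎

## EC.4. Proofs of Statements in Section 5

**Proof of Theorem 3.**

*Value functions.* Fix a policy tree. Let $V_v(\xi)$ be the value of the remaining game after nature selects $\xi$ at node $v$. For a child $k$ of $v$, put
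$$W_k(\xi)=\max\{V_k(\xi'):\xi'\in\Xi(w_v,\xi)\},$$
so that $V_v=\min_kW_k$.

We use the following sensitivity bound (Schrijver 1986, Theorem 10.5). For a rational matrix $C$, there is $\Theta\ge1$ of polynomial encoding length such that, if $\{Cx\le b\}$ and $\{Cx\le b'\}$ are nonempty, each point of the first is within $\ell_\infty$-distance $\Theta\|b-b'\|_\infty$ of the second.

Applied to the sets $\Xi(w,\xi)$, this shows that each stage multiplies Lipschitz constants by at most a common $\Theta=2^{{\rm poly}(S)}$. There is thus $\Lambda=2^{{\rm poly}(S)}$, independent of the tree, such that every $V_v$ is $\Lambda$-Lipschitz on $\Xi$ and
$$|W_k(\xi)-W_k(\xi')|\le\Lambda\|w_v\circ(\xi-\xi')\|_\infty.$$
For linear costs, backward induction also shows that all these functions are concave.

*Membership in (i) and (iii).* Put $\varrho=\epsilon/(2T\Lambda)$. The points of $\Xi$ with a suitable polynomial encoding length form a $\varrho$-net, since they include a vertex of each nonempty intersection of $\Xi$ with a grid cell of side $\varrho$. Restrict nature to this net and relax (1) to $\|w_v\circ(\xi'-\xi)\|_\infty\le\varrho$.

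Each stage changes the value by at most $\Lambda\varrho$. In one direction, an exact maximizer has an admissible net point within distance $\varrho$. In the other, every admissible $\xi'$ satisfies $V_k(\xi')\le W_k(\xi')\le W_k(\xi)+\Lambda\varrho$.

The total error is at most $\epsilon/2$, so it suffices to compare the value of the finite game with $\beta+\epsilon/2$. On the complete tree, depth-first search evaluates it in polynomial space. For (iii), guess the tree and evaluate it in exponential time.

*Membership in (ii).* We define a recursive test. Its input is a sequence of $t$ decisions, ending with observation vector $w$, and an affine function $a$.

If $t=T$, accept when the sequence is a plan whose cost is at most $a$ on $\Xi$. If $t<T$, enumerate $K$ next decisions and $K$ affine functions $a_1,\dots,a_K$ of a prescribed polynomial encoding length. Accept if, for some such choice, all $K$ recursive calls accept and
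$$\min_k a_k(\xi^k)\le a(\xi)+\epsilon/T\qquad\forall\xi\in\Xi,\ \ \xi^1,\dots,\xi^K\in\Xi(w,\xi).\tag{EC.3}$$
This condition is checked by a linear program, so the test uses polynomial space. Start at the root with $a\equiv\beta$. By induction, acceptance at depth $t$ yields a subtree with $V_v\le a+(T-t)\epsilon/T$. Acceptance at the root therefore implies an optimal value of at most $\beta+\epsilon$.

Conversely, take a tree of value at most $\beta$, with subtrees duplicated so that each internal node has $K$ children. We show by backward induction that the test accepts at $v$ whenever $V_v\le a$ on $\Xi$. This is clear at the leaves.

At an internal node, extend each child function $V_k$ to the concave $\Lambda$-Lipschitz function $\max_{\xi'\in\Xi}\{V_k(\xi')-\Lambda\|\cdot-\xi'\|_\infty\}$. Maximize $\min_kV_k(\xi^k)-a(\xi)$ over the polytope in (EC.3). The maximum is at most 0.

The optimality conditions at a maximizer give weights $\alpha_k\ge0$ summing to 1, supported on the minimizing indices, and affine tangents $a_k\ge V_k$, such that the same point maximizes $\sum_k\alpha_ka_k(\xi^k)-a(\xi)$. Hence $\min_ka_k(\xi^k)\le a(\xi)$ on the whole polytope.

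The slopes of the $a_k$ have $\ell_1$-norm at most $\Lambda$, and their constant terms are at most $2^{{\rm poly}(S)}$ in absolute value. Round each to an affine function of polynomial encoding length lying between $a_k$ and $a_k+\epsilon/T$ on $\Xi$. Then (EC.3) holds, and the recursive calls accept by induction.

*Hardness in (i) and (ii).* Take a quantified formula $\forall\delta_1\exists y_1\cdots\forall\delta_n\exists y_n\,\psi$, with $\psi$ in conjunctive normal form. Deciding its truth is PSPACE-complete. Observe $\pi^t\in[-1,1]$ at stage $t$ and choose $(\delta_t,y_t)$ at stage $t+1$. Impose $\psi$ by linear constraints, and use the cost $\sum_t2^t\pi^t(2\delta_t-1)$.

If the formula is true, a winning strategy gives a binary tree in which the decision-maker can make every term nonpositive.

If it is false, nature follows a winning universal strategy. It signals its desired bit $\delta_t^*$ by $\pi^t=1-2\delta_t^*$ until the decision-maker first deviates, and plays 0 afterward. Every plan satisfies $\psi$, so she deviates at some $t$. The cost is then $2^t-\sum_{s=1}^{t-1}2^s=2$. Thus both optimal values are at most 0 in the first case and at least 2 in the second.

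*Hardness in (iii).* In Succinct 3SAT, a Boolean circuit maps each index $c<2^n$ to a clause over variables with $n$-bit indices. Deciding satisfiability is NEXP-complete (Papadimitriou and Yannakakis 1986). Put $H=K^n$ and $E=H+2^n$, and observe $\xi\in[0,E-1]$ at stage 1.

The next $n$ stages spell a variable index $j<H$ in base $K$, and the last of them also chooses a truth value $z$. Further stages spell a target $\tau\in\{0,\dots,E-1\}$, one bit at a time. We require that either $\tau=j$, or $\tau=H+c$ for a clause $c$ that is satisfied by setting variable $j$ to $z$. Last-stage variables for the gates of a circuit express this by polynomially many linear constraints. The cost is $|\xi-\tau|$.

As before, a tree may be assumed to have one node at depth 1. Its value is $1/2$ if every target occurs at a leaf, and at least 1 otherwise. A satisfying assignment gives a $K$-ary tree containing every target: assign each node $j$ its truth value and include all feasible continuations.

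Conversely, if every target occurs, then every $j<H$ occurs at depth $n+1$. There are at most $H$ nodes at that depth, so each $j$ occurs exactly once and has a single truth value. Since every target $H+c$ occurs, these truth values satisfy every clause. ∎
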